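# Sharp conditions for convergence to Nash equilibrium in hypomonotone games under full and partial information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Heavy Anchor dynamics of Gadjov and Pavel for distributed Nash equilibrium seeking. They proved asymptotic convergence in hypomonotone, inverse Lipschitz games, for a slow enough anchor and a consensus gain that grows with the number of players. We determine, up to its boundary, the exact set of admissible anchor parameters. On this set we prove global exponential convergence for a larger class of games, whose equilibria need not be unique, over switching balanced digraphs. Our gain condition does not involve the number of players, and we show that its order is optimal. We also obtain the exact worst-case rate for a range of parameters, and we prove the conjecture of Gadjov and Pavel on optimal tuning in quadratic games.

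## I. Introduction

In a networked game, a player's cost may depend on actions that the player cannot observe. Nash equilibrium (NE) seeking under such *partial-decision information* combines gradient play with a consensus protocol on estimates of these actions.

Geometric convergence is known under strong or restricted strong monotonicity, over fixed and time-varying graphs [2]–[5]. Recent primal-dual results also rest on restricted strong monotonicity [6]. For merely monotone games with bounded action sets, [5] gives a sublinear rate for a gap function. With full information, one can leave the monotone class by means of the weak Minty condition [7], [8].

The closest work is that of Gadjov and Pavel [1]. Their main result, [1, Thm. 3], concerns $N$ players on a fixed undirected graph. The pseudo-gradient is $L_F$-Lipschitz, $\mu$-hypomonotone and $R$-inverse Lipschitz, with $\mu R<1$. Their dynamics, Heavy Anchor, then converges if $N\beta\in(\mu,1/(\mu R^2))$, the anchor speed $\alpha$ is small and the consensus gain $c$ is large. They obtain a wider range of $\alpha$ for quadratic games and suggest that a better Lyapunov function might reduce the gap. We know of no later improvement of this theorem.

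*Contributions.* We keep the dynamics unchanged and strengthen the theorem as follows.

1. **Games and graphs.** We replace the inverse Lipschitz property by a $\rho$-weak Minty condition and an error bound with any constant $R$. The requirement $\mu R<1$ becomes $\mu\rho<1$. The games of [1] are included with $\rho=\mu R^2$. The graph may be directed and switching.
2. **Anchor parameters.** With $a=N\alpha$ and $b=N\beta>\mu$, convergence is exponential for large $c$ whenever
$$\rho(a+b-\mu)^2<(1-\mu\rho)(b-\mu)$$
(Theorem 3, our main result). Outside the closure of this set it fails for some game (Theorem 5). Thus the worst nonlinear game needs no smaller $\alpha$ than the worst quadratic one.
3. **Consensus gain.** For fixed $a,b,\mu,\rho$ and graph connectivity $\lambda$, a gain of order $L_F(L_F+R)/\lambda$ suffices. This removes a factor $N$ from [1, Thm. 3], and the order cannot be lowered (Theorem 6).
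4. **Rates.** We give an explicit exponent for nonlinear games, which is exact on a range of parameters (Theorems 2 and 4). For quadratic games the best exponent is $\frac{1-\mu R}{(3+\mu R)R}$ (Theorem 7). The case $\mu=0$ is [1, Conj. 1].

Our Lyapunov function adds two terms, one of them negative, to the storage function of [1]. Putting the operator value in a Lyapunov function and using monotonicity along the velocity is an established device for monotone flows [9], [10]. Combining several quadratic inequalities is standard in absolute stability [11]. The consensus decomposition follows [1], [2].

Sections II and III give the background and the problem. Sections IV and V treat full and partial information. Section VI proves the lower bounds and the optimal tuning, Section VII revisits the examples of [1], and Section VIII concludes.

*Notations.* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\otimes$ for the Kronecker product, $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors. Also $\mathrm j=\sqrt{-1}$. The *exponent* of a signal $w$ is $-\limsup_{t\to\infty}t^{-1}\ln\|w(t)\|$.

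## II. Background

### A. Monotone Operators

A map $F:\mathbb R^n\to\mathbb R^n$ is *$\mu$-hypomonotone*, $\mu\ge0$, if $\langle F(x)-F(y),x-y\rangle\ge-\mu\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\mu=0$. It is *$R$-inverse Lipschitz* if $\|x-y\|\le R\|F(x)-F(y)\|$ for all $x,y$.

### B. Complex Quadratics

We use the Routh–Hurwitz test in the following form.

**Lemma 1.** Let $s^2+(p_1+\mathrm jq_1)s+p_0+\mathrm jq_0$ have roots $-\gamma_i-\mathrm j\omega_i$, $i=1,2$. Then $\gamma_1+\gamma_2=p_1$ and
$$\Delta:=p_1^2p_0+p_1q_1q_0-q_0^2=\gamma_1\gamma_2\big[p_1^2+(\omega_1-\omega_2)^2\big].$$

*Proof.* Substitute $p_1=\gamma_1+\gamma_2$, $q_1=\omega_1+\omega_2$, $p_0=\gamma_1\gamma_2-\omega_1\omega_2$ and $q_0=\gamma_1\omega_2+\gamma_2\omega_1$. ∎

For $a,b>0$ and $z\in\mathbb C$, define
$$\chi_z(s)=s^2+(a+b+z)s+az,\qquad \gamma(z)=-\max\{\operatorname{Re}s:\chi_z(s)=0\}.$$
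The function $\gamma$ is continuous. For $z=-m+\mathrm jk$,
$$\Delta=a\big[(b-m)k^2-m(a+b-m)^2\big],\tag{1}$$
and $\Delta<0$ implies $\gamma(z)<0$.

### C. Graph Theory

A digraph with weights $w_{ij}\ge0$ has the Laplacian $L$ given by $(L\xi)_i=\sum_jw_{ij}(\xi_i-\xi_j)$. It is *balanced* if $\mathbf 1^TL=0$. For a connected undirected graph, $\lambda_2(L)$ is the least positive eigenvalue of $L$.

## III. Problem Setup

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n=\sum_in_i$, and let $F(x)=\operatorname{col}(\nabla_{x_i}J_i(x))_i$ be the pseudo-gradient.

**Assumption 1.** Each $J_i$ is $\mathcal C^1$ and convex in $x_i$, and the set of NE, $X^*=F^{-1}(0)$, is nonempty.

**Assumption 2.** $F$ is $L_F$-Lipschitz with $L_F>0$, and $\mu$-hypomonotone. For some $\rho\ge0$ it satisfies the weak Minty condition
$$\langle F(x),x-x^*\rangle\ge-\rho\|F(x)\|^2\qquad\forall x\in\mathbb R^n,\ x^*\in X^*.$$

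**Assumption 3.** $\operatorname{dist}(x,X^*)\le R\|F(x)\|$ for all $x$.

**Remark 1.** The games of [1, Thm. 3] satisfy these assumptions with $\rho=\mu R^2$, since
$$\langle F(x),x-x^*\rangle\ge-\mu\|x-x^*\|^2\ge-\mu R^2\|F(x)\|^2.$$
Our class is strictly larger. Every monotone quadratic game with a NE belongs to it with $\mu=\rho=0$, even if its matrix is singular. Section VII contains a game with $\mu\rho<1<\mu R$.

### A. Heavy Anchor

Under full information, the dynamics of [1] is
$$\dot r=\alpha(x-r),\qquad \dot x=-F(x)-\beta(x-r).\tag{HA}$$

Under partial information, player $i$ holds vectors $\mathbf x^i,\mathbf r^i\in\mathbb R^n$. The $i$th block $\mathcal R_i\mathbf x^i$ is its action, and the other blocks of $\mathbf x^i$ are its estimates. Let $\mathbf x,\mathbf r$ be the stacked vectors, $\mathcal R=\operatorname{diag}(\mathcal R_i)$, $\mathbf F(\mathbf x)=\operatorname{col}(\nabla_{x_i}J_i(\mathbf x^i))_i$ and $\mathbf L(t)=L(t)\otimes I_n$. The dynamics is
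$$\dot{\mathbf r}=\alpha(\mathbf x-\mathbf r),\qquad \dot{\mathbf x}=-\mathcal R^T\mathbf F(\mathbf x)-\beta(\mathbf x-\mathbf r)-c\,\mathbf L(t)\mathbf x.\tag{dHA}$$

**Assumption 4.** $L(t)$ is piecewise continuous and balanced. There is $\lambda>0$ with $\xi^TL(t)\xi\ge\lambda\|\xi\|^2$ for all $t$ and all $\xi\perp\mathbf 1$.

A fixed connected undirected graph satisfies this with $\lambda=\lambda_2(L)$. So does switching among finitely many strongly connected balanced digraphs, with a suitable $\lambda$. Since $F$ is Lipschitz, both systems have unique global solutions.

### B. The Parameter Region

Define
$$\mathcal P(\mu,\rho)=\big\{(a,b):\ a>0,\ b>\mu,\ \rho(a+b-\mu)^2<(1-\mu\rho)(b-\mu)\big\}.$$
This set is nonempty exactly when $\mu\rho<1$. For monotone games it is the whole positive quadrant. For $\rho>0$ it is described by
$$\mu<b<1/\rho,\qquad 0<a<\sqrt{(b-\mu)(1/\rho-\mu)}-(b-\mu).\tag{2}$$

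Given $(a,b)\in\mathcal P(\mu,\rho)$ and $d>0$, put
$$\Lambda=a^2+(2a+b)d,\qquad \delta_1=d-\rho\Lambda,\qquad \delta_2=b-\mu-d.$$
Call $d$ *admissible* if $\delta_1,\delta_2>0$. At $d=b-\mu$ we have $\Lambda=(a+d)^2+\mu d$, so $\delta_1=(1-\mu\rho)d-\rho(a+d)^2>0$. Hence every $d$ slightly below $b-\mu$ is admissible.

## IV. Convergence under Perfect Information

To prepare for Section V, we allow a continuous input $e(t)$:
$$\dot r=a(x-r),\qquad \dot x=-F(x)-b(x-r)-e.\tag{3}$$
Write
$$f=F(x),\qquad v=x-r,\qquad p=f+bv,$$
so that $\dot x=-p-e$ and $\dot v=-p-av-e$. Along a solution, $f$ is locally Lipschitz in time and hence differentiable almost everywhere. All differential inequalities below hold almost everywhere.

For $x^*\in X^*$, let $\tilde x=x-x^*$ and
$$U_{x^*}=\Lambda\Big(\|\tilde x\|^2+\frac ba\|r-x^*\|^2\Big)+\|p\|^2-b(a+2d)\|v\|^2.$$
The bracket is twice the storage function of [1].

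**Lemma 2.** Let Assumptions 1 and 2 hold, let $(a,b)\in\mathcal P(\mu,\rho)$ and let $d$ be admissible.

(i) There is $m_0>0$, independent of $x^*$, with $U_{x^*}\ge m_0(\|\tilde x\|^2+\|f\|^2+\|v\|^2)$.

(ii) Along (3),
$$\tfrac12\dot U_{x^*}\le-\delta_1\|f\|^2-\delta_2\|p\|^2+L_F\|p\|\|e\|-\langle e,\Lambda\tilde x+bp-b(a+2d)v\rangle.$$

*Proof.* (i) Since $r-x^*=\tilde x-v$,
$$U_{x^*}=\frac{\Lambda(a+b)}a\|\tilde x\|^2-\frac{2\Lambda b}a\langle\tilde x,v\rangle+\frac{b^2(a+d)}a\|v\|^2+2b\langle f,v\rangle+\|f\|^2.$$
Complete the square in $v$ and use $(a+b)(a+d)-\Lambda=a(b-d)$. This gives
$$(a+d)U_{x^*}=\frac1a\big\|af-\Lambda\tilde x+b(a+d)v\big\|^2+d\|f\|^2+2\Lambda\langle f,\tilde x\rangle+\Lambda(b-d)\|\tilde x\|^2.$$
Adding the weak Minty and hypomonotonicity inequalities gives $2\langle f,\tilde x\rangle\ge-\rho\|f\|^2-\mu\|\tilde x\|^2$. Therefore
$$(a+d)U_{x^*}\ge\frac1a\big\|af-\Lambda\tilde x+b(a+d)v\big\|^2+\delta_1\|f\|^2+\Lambda\delta_2\|\tilde x\|^2.$$
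The right side is a positive definite form in $(\tilde x,f,v)$.

(ii) The three parts of $U_{x^*}$ satisfy
$$\begin{aligned}
\tfrac12\tfrac{d}{dt}\big(\|\tilde x\|^2+\tfrac ba\|r-x^*\|^2\big)&=-\langle f,\tilde x\rangle-b\|v\|^2-\langle e,\tilde x\rangle,\\
\tfrac12\tfrac{d}{dt}\|p\|^2&=\langle p,\dot f\rangle-b\|p\|^2-ab\langle p,v\rangle-b\langle e,p\rangle,\\
\tfrac12\tfrac{d}{dt}\|v\|^2&=-\langle p,v\rangle-a\|v\|^2-\langle e,v\rangle.
\end{aligned}$$
Add them with weights $\Lambda$, $1$ and $-b(a+2d)$. The terms involving only $p$ and $v$ sum to
$$-b\|p\|^2+2bd\langle p,v\rangle-b^2d\|v\|^2=-(b-d)\|p\|^2-d\|f\|^2.$$
Hence
$$\tfrac12\dot U_{x^*}=-\Lambda\langle f,\tilde x\rangle-d\|f\|^2+\langle p,\dot f\rangle-(b-d)\|p\|^2-\langle e,\Lambda\tilde x+bp-b(a+2d)v\rangle.$$
By the weak Minty condition, the first two terms sum to at most $-\delta_1\|f\|^2$.

It remains to bound $\langle p,\dot f\rangle$. As $h\downarrow0$, we have $x(t+h)=x-hp-he+o(h)$, so
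$$\|F(x(t+h))-F(x-hp)\|\le hL_F\|e\|+o(h).$$
Hypomonotonicity gives $\langle p,F(x-hp)-F(x)\rangle\le\mu h\|p\|^2$. Thus $\langle p,\dot f\rangle\le\mu\|p\|^2+L_F\|p\|\|e\|$, which proves (ii). ∎

To handle several equilibria, we minimize over $x^*$. Set
$$U=\min_{x^*\in X^*}U_{x^*},\qquad K_1=\Lambda R+a+2d,\qquad K_2=L_F+a+b+2d.$$

**Lemma 3.** In the setting of Lemma 2, let Assumption 3 hold as well. Then $U$ is locally Lipschitz, $U\le M_0(\|f\|^2+\|p\|^2)$ for some $M_0$, and along (3)
$$\tfrac12\dot U\le-\delta_1\|f\|^2-\delta_2\|p\|^2+\|e\|\big(K_1\|f\|+K_2\|p\|\big).\tag{4}$$

*Proof.* Let $\kappa=a+b$ and $y=x-bv/\kappa$. Then
$$\|\tilde x\|^2+\frac ba\|r-x^*\|^2=\frac\kappa a\|y-x^*\|^2+\frac b\kappa\|v\|^2.$$
So the minimum is attained at a point $x^*$ of the closed set $X^*$ nearest to $y$, and $U$ is locally Lipschitz. For this point, Assumption 3 gives
$$\|y-x^*\|\le R\|f\|+\|bv\|/\kappa.$$
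Since $\tilde x=y-x^*+bv/\kappa$ and $bv=p-f$, the upper bound on $U$ follows.

Consider a time at which $U$ and $f$ are differentiable, and freeze the minimizer $x^*$. We have $U\le U_{x^*}$ with equality at that time, so their derivatives agree there. The identity $\kappa(a+2d)=\Lambda+b(a+d)$ gives
$$\|\Lambda\tilde x-b(a+2d)v\|=\Big\|\Lambda(y-x^*)-\frac{b(a+d)}\kappa\,bv\Big\|\le\Lambda R\|f\|+(a+2d)\|bv\|.$$
Now apply Lemma 2(ii) and $\|bv\|\le\|p\|+\|f\|$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold and let $(\alpha,\beta)\in\mathcal P(\mu,\rho)$. Then every solution of (HA) converges to $(x^*,x^*)$ for some NE $x^*$. Under Assumption 3 the convergence is exponential.

*Proof.* Take $(a,b)=(\alpha,\beta)$ and $e=0$. By Lemma 2, the solution is bounded and $f,p$ are square integrable. They are also uniformly continuous, so $f,p,v\to0$. Any cluster point $x^*$ of $x(t)$ is therefore a NE. For this point, $U_{x^*}$ is nonincreasing and tends to zero along a sequence of times. It thus tends to zero, and Lemma 2(i) gives convergence.

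Under Assumption 3, Lemma 3 shows that $U$ decays exponentially. So do $v$ and $\dot x=-p$, which proves the last claim. ∎

When the equilibrium is unique, a single eigenvalue controls the rate. For $\mu R<1$, let
$$z_0=-\mu+\mathrm j\sqrt{R^{-2}-\mu^2},\qquad \gamma_*=\min\{\gamma(z_0),\,a/2\}.$$
By Lemma 1 and (1), $\gamma_*>0$ exactly when $(a,b)\in\mathcal P(\mu,\mu R^2)$.

**Theorem 2.** Let Assumptions 1–3 hold with $X^*=\{x^*\}$, and let $(\alpha,\beta)=(a,b)\in\mathcal P(\mu,\mu R^2)$. There is $C\ge1$ such that, for every solution of (HA), $w=(x-x^*,r-x^*)$ satisfies
$$\|w(t)\|\le Ce^{-\gamma_*t}\|w(0)\|.$$

The proof is given in the Appendix.

## V. Convergence under Partial Information

The network average obeys (3), with an input caused by disagreement. We combine this observation with Lemma 3.

Let $a=N\alpha$ and $b=N\beta$, and let a prime denote differentiation with respect to $\tau=t/N$. In this section,
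$$x=\frac1N\sum_i\mathbf x^i,\qquad r=\frac1N\sum_i\mathbf r^i,\qquad \mathbf x^\perp=\mathbf x-\mathbf 1\otimes x,\qquad \mathbf r^\perp=\mathbf r-\mathbf 1\otimes r,$$
and $u=\|\mathbf x^\perp\|$.

The graph is balanced and $\sum_i\mathcal R_i^T\nabla_{x_i}J_i(\mathbf x^i)=\mathbf F(\mathbf x)$. Hence $(x,r)$ solves (3) in the time $\tau$, with $e=\mathbf F(\mathbf x)-F(x)$. Moreover,
$$\|e\|^2=\sum_i\|\nabla_{x_i}J_i(\mathbf x^i)-\nabla_{x_i}J_i(x)\|^2\le L_F^2u^2.\tag{5}$$
The map $\mathcal R^T$ is an isometry and $\|\mathbf F(\mathbf x)\|\le\|f\|+L_Fu$. By Assumption 4, the orthogonal components therefore satisfy
$$\begin{aligned}
\langle\mathbf x^\perp,(\mathbf x^\perp)'\rangle&\le Nu\|f\|-N(c\lambda-L_F)u^2-b\langle\mathbf x^\perp,\mathbf x^\perp-\mathbf r^\perp\rangle,\\
(\mathbf r^\perp)'&=a(\mathbf x^\perp-\mathbf r^\perp).
\end{aligned}\tag{6}$$

**Theorem 3.** Let Assumptions 1–4 hold. Let $(a,b)=(N\alpha,N\beta)\in\mathcal P(\mu,\rho)$, let $d$ be admissible, and suppose that
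$$c\lambda>L_F\left(1+\frac{K_1}{\delta_1}+\frac{K_2}{2\sqrt{\delta_1\delta_2}}\right).\tag{7}$$
Then every solution of (dHA) converges exponentially to $(\mathbf 1\otimes x^*,\mathbf 1\otimes x^*)$ for some NE $x^*$. The guaranteed rate does not depend on the initial state.

*Proof.* Let $\vartheta=L_F\sqrt{K_1^2+K_2^2\delta_1/\delta_2}$ and
$$V=U+\frac\vartheta N\Big(\|\mathbf x^\perp\|^2+\frac ba\|\mathbf r^\perp\|^2\Big).$$
By (4), (5) and (6),
$$\begin{aligned}
\tfrac12V'\le{}&-\delta_1\|f\|^2-\delta_2\|p\|^2+(L_FK_1+\vartheta)u\|f\|+L_FK_2u\|p\|-\vartheta(c\lambda-L_F)u^2\\
&-\frac{\vartheta b}N\|\mathbf x^\perp-\mathbf r^\perp\|^2.
\end{aligned}$$
The first line is a quadratic form in $(\|f\|,\|p\|,u)$. It is negative definite if
$$\vartheta(c\lambda-L_F)>\frac{(L_FK_1+\vartheta)^2}{4\delta_1}+\frac{L_F^2K_2^2}{4\delta_2}=\frac{\vartheta(\vartheta+L_FK_1)}{2\delta_1}.$$
This follows from (7), because $\vartheta\le L_F\big(K_1+K_2\sqrt{\delta_1/\delta_2}\big)$.

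By Lemma 3, $V$ is at most a constant times $\|f\|^2+\|p\|^2+u^2+\|\mathbf x^\perp-\mathbf r^\perp\|^2$. Hence $V'\le-\sigma V$ for some $\sigma>0$ independent of the solution.

By Lemma 2(i), the quantities $f$, $v$, $\mathbf x^\perp$ and $\mathbf r^\perp$ decay exponentially. So does $x'=-f-bv-e$. Thus $x$ converges exponentially to a point $x^*$, and $F(x^*)=\lim f=0$. ∎

**Remark 2.** Fix $a,b,\mu,\rho$ and $d$. Unless $F\equiv0$ we have $L_FR\ge1$, and so $L_F+R\ge2$. The right side of (7) is then $O(L_F(L_F+R))$, uniformly in $N$.

In contrast, the lower bound imposed on $c\lambda_2(L)$ in [1, Thm. 3] is at least $NL_{\mathcal J}^2L_F^2/(4a)$. The resolvent constant $L_{\mathcal J}$ defined there depends only on $b,\mu,R$.

A large gain recovers the rate of Theorem 2 in the time $t/N$.

**Theorem 4.** Let Assumptions 1–4 hold with $X^*=\{x^*\}$, let $(a,b)=(N\alpha,N\beta)\in\mathcal P(\mu,\mu R^2)$, and let $0<\gamma<\gamma_*$. For all sufficiently large $c$, every solution of (dHA) converges with error $O(e^{-\gamma t/N})$.

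*Proof.* Let $\varphi_\tau$ be the flow of (3) with $e=0$, in the coordinates $w$. Choose $\hat\gamma\in(\gamma,\gamma_*)$ and use the usual converse Lyapunov function
$$Q(w)=\sup_{\tau\ge0}e^{\hat\gamma\tau}\|\varphi_\tau(w)\|\ge\|w\|.$$
By Theorem 2, the supremum may be restricted to $\tau\le\ln C/(\gamma_*-\hat\gamma)$. So $Q$ is globally Lipschitz, say with constant $K$. Also $Q(\varphi_\tau(w))\le e^{-\hat\gamma\tau}Q(w)$.

Put $\hat u=\|\mathbf r^\perp\|$. From (5), (6) and $\|f\|\le L_FQ$ we obtain
$$Q'\le-\hat\gamma Q+KL_Fu,\qquad u'\le NL_FQ-N(c\lambda-L_F)u+b\hat u,\qquad \hat u'\le a(u-\hat u).$$
Choose $\varepsilon>0$ with $\varepsilon NL_F\le\hat\gamma-\gamma$ and $\varepsilon b\le a-\gamma$. If $\varepsilon N(c\lambda-L_F)\ge KL_F+a+\varepsilon\gamma$, then $\Psi=Q+\hat u+\varepsilon u$ satisfies $\Psi'\le-\gamma\Psi$. ∎

## VI. Quadratic Hypomonotone Games

We now use quadratic games to show that the preceding conditions are sharp.

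Let $F(x)=Ax$ and $\mathbf F(\mathbf x)=\mathbf A\mathbf x$. In the time $\tau$, (dHA) is system (3) with $e=0$ and with $F$ replaced by the matrix
$$\mathcal A_c=N(\mathcal R^T\mathbf A+c\mathbf L).$$
As noted in [1], the eigenvalues of such a linear system are the roots of $\chi_z$, where $z$ ranges over the eigenvalues of the matrix. An eigenvector $\psi$ and a root $s$ give the solution $e^{s\tau}((s+a)\psi,a\psi)$. Taking real or imaginary parts, we get a real solution with exponent $\gamma(z)$.

### A. Necessity of the Parameter Region

**Lemma 4.** Let $N\ge2$ and $z=-m+\mathrm jk\ne0$, with $m,k\ge0$. There is an $m$-hypomonotone, $|z|^{-1}$-inverse Lipschitz quadratic game satisfying Assumption 1 such that:

(i) $z$ is an eigenvalue of $A$;

(ii) on every fixed graph satisfying Assumption 4, $\mathcal A_c$ has an eigenvalue that tends to $z$ as $c\to\infty$.

*Proof.* Let $S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, take any $\epsilon\ge0$, and put $M=kI+(m+\epsilon)S$. For $x_1,x_2\in\mathbb R^2$ and scalar $x_i$, $i\ge3$, set
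$$J_1=\tfrac\epsilon2\|x_1\|^2+x_1^TMx_2,\qquad J_2=\tfrac\epsilon2\|x_2\|^2-x_2^TMx_1,\qquad J_i=\tfrac{|z|}2x_i^2.$$
Then $A=\operatorname{diag}(\epsilon I+S\otimes M,\ |z|I)$ is normal. Its first block has the eigenvalues $-m\pm\mathrm jk$ and $m+2\epsilon\pm\mathrm jk$. This gives the stated constants and (i).

In the coordinates $(x,\mathbf x^\perp)$,
$$\mathcal A_c=\begin{bmatrix}A&B_{12}\\B_{21}&B_{22}+Nc\mathbf L_\perp\end{bmatrix},$$
where $\mathbf L_\perp$ is invertible and the $B_{ij}$ do not depend on $c$. The Schur complement
$$\zeta I-A-B_{12}(\zeta I-B_{22}-Nc\mathbf L_\perp)^{-1}B_{21}$$
tends to $\zeta I-A$, locally uniformly in $\zeta$. Hurwitz's theorem, applied to its determinant, gives (ii). ∎

For $\epsilon=0$ this game has the least possible Lipschitz constant, $|z|$. For $\epsilon>0$ each cost is radially unbounded in the player's own action, as [1] requires.

**Theorem 5.** Let $\mu,\rho>0$, $R=\sqrt{\rho/\mu}$ and $N\ge2$. There is an $R$-inverse Lipschitz quadratic game satisfying Assumptions 1–3 with the following property. Let $a,b>0$ with $(a,b)$ outside the closure of $\mathcal P(\mu,\rho)$. Then:

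(i) (HA) with $(\alpha,\beta)=(a,b)$ has unbounded solutions;

(ii) on every fixed graph satisfying Assumption 4, (dHA) with $(\alpha,\beta)=(a,b)/N$ has unbounded solutions for all sufficiently large $c$.

*Proof.* Apply Lemma 4 with $m=\min\{\mu,1/R\}$ and $k=\sqrt{R^{-2}-m^2}$. The assumptions hold by Remark 1. Since $\gamma$ is continuous, it suffices to show $\gamma(z)<0$.

If $\mu\rho\ge1$, then $z=-1/R$. So $\chi_z(0)<0$, and $\chi_z$ has a positive root.

If $\mu\rho<1$, then (1) reads $\Delta=aD/R^2$, where
$$D=(1-\mu\rho)(b-\mu)-\rho(a+b-\mu)^2.$$
Suppose $D\ge0$. Then $b>\mu$, and any small decrease of $a$ makes $D>0$. This would put $(a,b)$ in the closure of $\mathcal P(\mu,\rho)$. Hence $\Delta<0$. ∎

Lemma 4 with $z=z_0$ also shows that the exponent of Theorem 2 is exact whenever $\gamma(z_0)\le a/2$. The same holds for the limiting exponent $\gamma_*/N$ of Theorem 4.

### B. Necessity of the Consensus Gain

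**Theorem 6.** There is an absolute constant $C_0$ with the following property. For each $N\ge4$ there is an undirected graph with $\lambda_2(L)=1$ such that, if $a,b>0$, $L_FR\ge2$ and
$$C_0L_F\le c<\frac{L_F}{160\,b}\max\{2L_F,\ a^2R\},$$
then (dHA) with $(\alpha,\beta)=(a,b)/N$ has unbounded solutions in some monotone, $L_F$-Lipschitz, $R$-inverse Lipschitz quadratic game.

The proof is given in the Appendix.

Monotone games satisfy Assumption 2 for all $\mu,\rho\ge0$. Fix $\mu,\rho$ and $(a,b)\in\mathcal P(\mu,\rho)$, and consider the least threshold for $c\lambda$ above which (dHA) converges for all games and graphs satisfying Assumptions 1–4. By Remark 2 and Theorem 6, this threshold is
$$\Theta\big(L_F(L_F+R)\big)$$
as $L_F+R\to\infty$ with $L_FR\ge2$, uniformly in $N\ge4$.

The theorem also shows that $R$ cannot be removed from the gain condition. Given any $(\alpha,\beta,c)$, a small $L_F$ and a large $R$ produce a monotone game in which (dHA) diverges.

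### C. Optimal Tuning

Let $\mu R<1$. Let $\Gamma(\alpha,\beta)$ be the infimum of the exponents of the error $w$ under (HA), over all $\mu$-hypomonotone, $R$-inverse Lipschitz quadratic games.

**Theorem 7.** We have
$$\max_{\alpha,\beta>0}\Gamma(\alpha,\beta)=\frac gR,\qquad g=\frac{1-\mu R}{3+\mu R}.$$
The maximum is attained at $\alpha=g(2-g)/R$, $\beta=(1-g)^2/R$.

The proof is given in the Appendix.

For $\mu=0$ we get the exponent $1/(3R)$ at $\alpha=5/(9R)$, $\beta=4/(9R)$. This proves [1, Conj. 1], read as a statement about the worst-case exponent over monotone quadratic games.

**Remark 3.** Nonlinear monotone games lose at most ten percent of this exponent. Take $R=1$, $a=0.6$ and $b=0.48$. Then
$$\chi_{\mathrm j}(s-0.3)=s^2+(0.48+\mathrm j)s-0.234+0.3\,\mathrm j$$
has $\Delta=8.64\cdot10^{-5}>0$, so $\gamma_*=0.3$. After rescaling, Theorem 2 gives the exponent $3/(10R)$ in every monotone, Lipschitz, $R$-inverse Lipschitz game.

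## VII. Numerical Examples

We evaluate (2) and (7) on the four games of [1, Sec. IX]. They have $N=10$ players on a ring, so $\lambda=2-2\cos(\pi/5)$. The three quadratic games have normal matrices, and their constants follow from the eigenvalues. For the nonquadratic game we use the constants reported in [1].

The values of $\alpha$ and $\beta$ are those chosen in [1]. Our gains are rounded up.

| | $\mathcal G_1$ | $\mathcal G_2$ | $\mathcal G_3$ | Nonquadratic |
|---|---|---|---|---|
| $\mu$ | 1 | 1 | 2 | 1 |
| $\rho$ | 1/26 | 9/26 | 1/26 | 1/16 |
| $R$ | $1/\sqrt{26}$ | $9/\sqrt{26}$ | $1/\sqrt{26}$ | 1/4 |
| $L_F$ | $\sqrt{26}$ | $\sqrt{26}$ | $2\sqrt{26}$ | 6 |
| $\beta$ | 0.35 | 107/900 | 0.31 | 0.25 |
| Bound on $\alpha$, [1, Thm. 3] | 0.145 | not covered | 0.064 | 0.095 |
| Bound on $\alpha$, Theorem 3 | 0.540 | 0.040 | 0.403 | 0.324 |
| $\alpha$ | 0.072 | 0.032 | 0.032 | 0.0478 |
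| Our $d$ | 1 | 0.16 | 0.45 | 0.7 |
| Gain $c$, [1, Thm. 3] | 1668 | not covered | 15057 | 3417 |
| Gain $c$, Theorem 3 | 150 | 2600 | 530 | 220 |

The game $\mathcal G_2$ has $\mu R>1$. In [1] it is covered only by the theorem for quadratic games, with a gain of $2.22\times10^6$.

## VIII. Conclusion

We identified the anchor parameters for which Heavy Anchor, with a large consensus gain, converges in hypomonotone games satisfying a weak Minty condition and an error bound. The convergence is exponential, the gain condition has the optimal order, and quadratic games give the matching obstructions.

We have not decided the boundary of $\mathcal P(\mu,\rho)$ under partial information, or the best constant in (7). When $\gamma(z_0)>a/2$, we only show that the worst nonlinear exponent lies between these two numbers. Constrained action sets are not treated.

## Appendix

### Proof of Theorem 2

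We may assume $\gamma(z_0)\le a/2$. Otherwise we increase $\mu$, which preserves hypomonotonicity. As $\mu\uparrow1/R$, $\gamma(z_0)$ tends to $\gamma(-1/R)<0$, so it equals $a/2$ at some intermediate value. The argument below does not use $\rho$.

*The roots.* Write $z=z_0=-\mu+\mathrm jk$, with $k>0$. Let $s_i=-\gamma_i-\mathrm j\omega_i$ be the roots of $\chi_z$, with $\gamma_1=\gamma_*\le a/2$. We have
$$s_1s_2=az,\qquad \omega_1+\omega_2=k,\qquad (s_1+a)(s_2+a)=\chi_z(-a)=-ab.$$
By the last identity, $s_1+a$ and $s_2+a$ have real parts of opposite signs and imaginary parts of the same sign. Hence $\gamma_2>a$ and $\omega_1,\omega_2>0$. The imaginary part of that identity gives $\omega_1\gamma_2=a\omega_1+(a-\gamma_1)\omega_2$, so
$$\omega_1\gamma_2-\gamma_1\omega_2-2\gamma_1\omega_1=(a-2\gamma_1)k.\tag{8}$$

*The quadratic forms.* Along a solution, define
$$S=\langle f,\tilde x\rangle+\mu\|\tilde x\|^2,\qquad S_1=\langle\dot f,\dot x\rangle+\mu\|\dot x\|^2,\qquad T=\|f\|^2-R^{-2}\|\tilde x\|^2.$$
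Hypomonotonicity gives $S\ge0$ and, through difference quotients, $S_1\ge0$. Assumption 3 gives $T\ge0$.

Let $h=z\tilde x-f\in\mathbb C^n$. Since $z^2=-2\mu z-R^{-2}$,
$$h^Th=T-2zS,\qquad \operatorname{Im}(\dot h^T\dot h)=-2kS_1,\tag{9}$$
where the transpose is taken without conjugation.

*The identity.* Let $\xi=(r-x^*)/a$, and let $\partial$ denote the time derivative. The dynamics gives $\tilde x=\dot\xi+a\xi$ and $f=-\ddot\xi-(a+b)\dot\xi$. Thus $h=(\partial-s_1)(\partial-s_2)\xi$. The real signal
$$\ell=(\partial-s_2)(\partial-\bar s_2)\xi=\ddot\xi+2\gamma_2\dot\xi+|s_2|^2\xi\tag{10}$$
is locally Lipschitz and satisfies $\dot\ell-s_1\ell=\dot h-\bar s_2h$. Multiplying each side by its own transpose gives
$$\|\dot\ell\|^2-s_1\partial\|\ell\|^2+s_1^2\|\ell\|^2=\dot h^T\dot h-\bar s_2\,\partial(h^Th)+\bar s_2^2\,h^Th.$$

Let $M=|s_2|^2/a$, so that $z\bar s_2=Ms_1$. Taking imaginary parts and using (9), we obtain
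$$\omega_1(\partial+2\gamma_1)\|\ell\|^2=-2kS_1-\omega_2(\dot T+2\gamma_2T)-2M\omega_1\dot S-2M(\omega_1\gamma_2-\gamma_1\omega_2)S.$$
Set $W=\omega_1\|\ell\|^2+\omega_2T+2M\omega_1S$. By (8),
$$\dot W+2\gamma_1W=-2kS_1-2\omega_2(\gamma_2-\gamma_1)T-2Mk(a-2\gamma_1)S\le0.$$

*Conclusion.* It follows that $\omega_1\|\ell(t)\|^2\le W(0)e^{-2\gamma_1t}$. Since $F$ is Lipschitz, $W(0)$ is at most a constant times $\|w(0)\|^2$.

Equation (10) is a linear equation for $\xi$ with input $\ell$. Its characteristic roots have real part $-\gamma_2<-\gamma_1$. By variation of constants, $\|(\xi,\dot\xi)(t)\|$ is at most a constant times $e^{-\gamma_1t}\|w(0)\|$. Finally, $w=(\dot\xi+a\xi,a\xi)$. ∎

### Proof of Theorem 6

*The graph.* Let $\Pi=I-\mathbf 1\mathbf 1^T/N$, $q=(e_1-e_2)/\sqrt2$ and $L=\Pi+qq^T$. This is the complete graph with weights $1/N$ and an additional weight $1/2$ on the edge $\{1,2\}$. The eigenvalues of $L$ are $0$, $1$ and $2$, and $\lambda_2(L)=1$.

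*The game.* Actions are scalar. Take $\theta\in[1/R,L_F/2]$ and let
$$l=\frac{L_F-\theta}2,\qquad B=\begin{bmatrix}l&l+\theta\\l+\theta&l\end{bmatrix}.$$
The eigenvalues of $B$ are $L_F$ and $-\theta$. Define
$$\begin{bmatrix}F_1\\F_3\end{bmatrix}=B\begin{bmatrix}x_2\\x_4\end{bmatrix},\qquad \begin{bmatrix}F_2\\F_4\end{bmatrix}=-B\begin{bmatrix}x_1\\x_3\end{bmatrix}.$$
Put $J_i=x_iF_i(x)$ for $i\le4$ and $J_i=L_Fx_i^2/2$ for $i>4$. The leading $4\times4$ block of $A$ is skew-symmetric, with singular values $L_F$ and $\theta$. So the game is monotone, $L_F$-Lipschitz and $R$-inverse Lipschitz.

*The eigenvalue equation.* For $z\notin\{0,Nc,2Nc\}$, let
$$G=N(zI-NcL)^{-1}=\frac{\mathbf 1\mathbf 1^T}z+\frac{N(\Pi-qq^T)}{z-Nc}+\frac{Nqq^T}{z-2Nc}.$$
Suppose that $y\ne0$ satisfies
$$y_i=\sum_jA_{ij}G_{ij}y_j\qquad\text{for all } i.\tag{11}$$
Set $\mathbf x^i_j=G_{ij}y_j$. Then $\mathbf x\neq0$ and $\mathbf A\mathbf x=y$. The identity $NI+NcLG=zG$ gives $\mathcal A_c\mathbf x=z\mathbf x$.

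Put
$$\zeta=z\Big(1-\frac z{Nc}\Big),\qquad \eta=\frac z{4c-2z/N}.$$
Then $G_{12}=G_{21}=(1-\eta)/\zeta$, and all other off-diagonal entries of $G$ equal $1/\zeta$.

Let $B_\eta=B-\eta l\,e_1e_1^T$. If $B_\eta\psi=\mathrm j\zeta\psi$ with $\psi\ne0$, then (11) is solved by $(y_1,y_3)=\psi$, $(y_2,y_4)=-\mathrm j\psi$ and $y_i=0$ for $i>4$. Hence $z$ is an eigenvalue of $\mathcal A_c$ whenever $\det(B_\eta-\mathrm j\zeta I)=0$, that is,
$$(L_F-\mathrm j\zeta)(\theta+\mathrm j\zeta)+\eta l(l-\mathrm j\zeta)=0.$$

*Expansion.* Put $z=\theta w$, $\varepsilon=L_F/c$, $\phi=\theta/L_F$, $\nu=1/N$ and $\hat w=w(1-\varepsilon\nu\phi w)$. After division by $L_F\theta$, the equation becomes
$$(1-\mathrm j\phi\hat w)(1+\mathrm j\hat w)+\frac{\varepsilon w}{4-2\varepsilon\nu\phi w}\cdot\frac{1-\phi}2\Big(\frac{1-\phi}2-\mathrm j\phi\hat w\Big)=0.$$
The left side vanishes at $(w,\varepsilon)=(\mathrm j,0)$. Its partial derivatives there are $\mathrm j(1+\phi)$ in $w$ and $\mathrm j(1+\phi)\big(\nu\phi+\frac{1-\phi}{16}\big)$ in $\varepsilon$. The implicit function theorem gives a root
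$$w=\mathrm j-\varepsilon\Big(\nu\phi+\frac{1-\phi}{16}\Big)+O(\varepsilon^2),$$
uniformly for $(\phi,\nu)$ in the compact set $[0,\frac12]\times[0,\frac14]$.

The bracket is at least $1/32$. So there is an absolute constant $C_0$ such that, for $c\ge C_0L_F$, the matrix $\mathcal A_c$ has an eigenvalue $z=-m+\mathrm jk$ with
$$m\ge\frac{L_F\theta}{40c},\qquad 0<k\le2\theta.$$
Since $k>0$, this $z$ is none of the three excluded values.

*Instability.* By (1), $\Delta<0$ if $m>b$. Also $\Delta<0$ if $m\le b$ and $ma^2>bk^2$.

If $c<L_F^2/(80b)$, choose $\theta=L_F/2$. Then $m>b$.

If $c<a^2L_FR/(160b)$, choose $\theta=1/R$. Then $ma^2>4b/R^2\ge bk^2$.

In either case $\Delta<0$, so $\gamma(z)<0$. ∎

### Proof of Theorem 7

By rescaling time we may take $R=1$. Write $(a,b)=(\alpha,\beta)$. For $\gamma>0$,
$$\chi_z(s-\gamma)=s^2+(q+z)s+\hat az-P,\tag{12}$$
where $q=a+b-2\gamma$, $\hat a=a-\gamma$ and $P=\gamma(q+\gamma)$.

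*Upper bound.* Suppose $\Gamma(a,b)\ge\gamma>0$. The eigenvalue $z=1$ occurs in the class, through $F(x)=x$. So does $z=z_0$, by Lemma 4. For both values, the roots of (12) lie in the closed left half-plane.

For $z=1$ this gives $\hat a\ge P$. For $z=z_0$, Lemma 1 gives $p_1:=q-\mu\ge0$ and
$$\hat a(p_1-\hat a)(1-\mu^2)\ge p_1^2(\hat a\mu+P).\tag{13}$$
Let $H=\gamma(\mu+\gamma)>0$, so that $P=\gamma p_1+H$. Then $\hat a>0$, and (13) forces $p_1>\hat a$. Put $\sigma=\hat a/p_1\in(0,1)$.

The inequality $\hat a\ge P$ reads $(\sigma-\gamma)p_1\ge H$, so $\sigma>\gamma$. Dividing (13) by $p_1^2$ now gives
$$\sigma(1-\sigma)(1-\mu^2)\ge(\sigma\mu+\gamma)p_1+H\ge\frac{H\sigma(1+\mu)}{\sigma-\gamma}.$$
Therefore
$$H\le(1-\mu)(1-\sigma)(\sigma-\gamma)\le\tfrac14(1-\mu)(1-\gamma)^2.$$
Since
$$(1-\mu)(1-\gamma)^2-4H=(1+\gamma)\big(1-\mu-(3+\mu)\gamma\big),$$
we conclude that $\gamma\le g$.

*Attainment.* Take $\gamma=g$, $a=g(2-g)$ and $b=(1-g)^2$. Then
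$$q=1-2g,\qquad \hat a=P=g(1-g),\qquad \mu=\frac{1-3g}{1+g}.$$
Every eigenvalue $z=\xi+\mathrm jk$ of a game in the class has $\xi\ge-\mu$ and $\xi^2+k^2\ge1$. In particular,
$$q+\xi-P\ge q-\mu-P=\frac{g(1-g)^2}{1+g}>0.$$
The polynomial (12) thus has $p_1=q+\xi>0$, and
$$\Delta/P=(q+\xi)^2(\xi-1)+(q+\xi-P)k^2.$$
This is nonnegative if $\xi\ge1$. If $\xi<1$, the bound $k^2\ge1-\xi^2$ gives
$$\Delta/P\ge(1-\xi)\big[(q+\xi-P)(1+\xi)-(q+\xi)^2\big]=g(1+g)(1-\xi)(\xi+\mu)\ge0.$$
By Lemma 1, both roots of (12) lie in the closed left half-plane. Hence $\gamma(z)\ge g$ for every such $z$, and $\Gamma(a,b)\ge g$. ∎
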